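\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Zbar}{\overline{\mathbb{Z}}}
\newcommand{\naf}{\mathsf{not}\,}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\False}{\mathsf{False}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\fpnp}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\dtp}{\Delta_2^{\mathrm{P}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Data Complexity of\\
Stratified Limit-Linear Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

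\begin{document}
\maketitle

\begin{abstract}
Limit Datalog is a rule language with integer arithmetic in which derived
numeric predicates record only a maximum or a minimum. Kaminski, Cuenca Grau,
Kostylev, Motik and Horrocks proved that fact entailment for limit-linear
programs with stratified negation is $\dtp$-complete in data complexity, with
numbers coded in binary, and that two strata suffice for hardness. Their upper
bound goes through Presburger arithmetic and size estimates for semi-linear
sets. We give a short proof of the same theorem that uses neither. Its main
step shows that a model with a very large finite value can be lowered along a
direction of a single polyhedron, and so is not the least model. We also obtain
the lower bound from a program with three rules and one limit predicate.
\end{abstract}

\section{Introduction}

Many optimisation tasks are conveniently stated as recursive rules over
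numbers, but unrestricted recursion over the integers makes reasoning
undecidable. \citet{K17} addressed this with \emph{limit programs}, in which
every derived numeric predicate expresses a bound on a quantity. Suppose, for
instance, that $\mathit{rate}(x,y,k)$ says that one unit of good $x$ can be
exchanged for $k>0$ units of good $y$. If $\mathit{best}$ is declared a
$\max$ predicate, then the following rules determine how much of each good one
can obtain from a unit of a starting good.
\begin{align*}
  \mathit{start}(x)&\to\mathit{best}(x,1)\\
  \mathit{best}(x,m)\land\mathit{rate}(x,y,k)&\to\mathit{best}(y,k\times m)
\end{align*}
Under a restriction on multiplication called \emph{limit-linearity}, fact
entailment for negation-free programs is coNP-complete in data complexity
\citep{K17}. \citet{K18} added stratified negation and showed that the problem
becomes $\dtp$-complete. Subsequent work treats disjunction \citep{K20} and the
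combined and descriptive complexity of the stratified language \citep{K22}.

The difficult part of the $\dtp$ upper bound is the size of the derived
numbers. Already in our example, a value can be exponentially large or
unbounded. One must show that the values that stay finite have polynomially
many bits. \citet{K17} translate entailment into a $\forall\exists$ sentence of
Presburger arithmetic and bound its countermodels using the results of
\citet{CH16} on semi-linear sets. \citet{K18} refine that translation to obtain
a small model that is unbounded in the same places as the least model. They
then analyse the iteration of the immediate consequence operator to carry the
bound over to the least model.

In this paper, we prove the $\dtp$-completeness theorem for all stratified
limit-linear programs by a direct argument. We collect the rules that come
close to attaining the value of their head into one system of linear
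inequalities. If some finite value is too large, this system has a short
recession direction, and lowering the least model along it yields a smaller
model. A second appeal to minimality excludes very negative values. These two
arguments replace the Presburger translation, the semi-linear sets and the
analysis of the iteration. For hardness, we use three rules in place of the ten
of \citet{K18}. Beyond textbook facts on polyhedra, we rely on two results that
the earlier proof also needs: tractability of integer programming in fixed
dimension, and $\dtp$-hardness of lexicographic satisfiability.

The outer structure of our proof is due to \citet{K17,K18}. We take from them
the finite representation of interpretations, partial grounding, evaluation by
strata with negation replaced by comparisons, binary search over guessed
models, and the use of a counter to enumerate truth assignments. Our
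comparisons are with these two papers; we have not examined the proofs in the
journal article \citep{K22}. Least solutions of similar monotone numeric
systems are studied in static analysis, where they are computed by strategy
iteration \citep{GS07,GM12}; we use no results from that work.

Complete proofs are in Appendices~\ref{app:systems} and~\ref{app:programs}.

\section{Preliminaries}

We recall the language of \citet{K18} and state the results that we cite.

\paragraph{Syntax.}
Constants and variables are of two sorts, \emph{object} and \emph{numeric}.
Numeric constants are integers, and \emph{numeric terms} are built from
integers and numeric variables using $+$, $-$ and $\times$. An \emph{object
predicate} takes only object arguments. A \emph{numeric predicate} takes object
arguments followed by one numeric term, and is either \emph{ordinary} or a
\emph{limit predicate} of type $\max$ or $\min$.

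A \emph{rule} has an atom as its head. Its body is a conjunction of atoms
$\beta$, negated atoms $\naf\beta$, and comparisons $(s<s')$ or $(s\le s')$
between numeric terms; $(s\doteq s')$ stands for $(s\le s')\land(s'\le s)$.
Rules are \emph{safe}: every object variable appears in a non-negated body
atom. A \emph{fact} is a rule with empty body whose arguments are constants,
except that the last argument of a limit fact may be a variable, written
$\ast$. Ordinary predicates appear in heads only in facts. A \emph{program} is
a finite set of rules, and a \emph{dataset} is a finite set of facts.

A program is \emph{stratified} if predicates can be given levels $1,2,\dots$
so that, in every rule, the level of the head is at least that of each body
atom and exceeds that of each negated one. \emph{Stratum $j$} consists of the
rules whose head has level $j$.

\paragraph{Semantics.}
An \emph{interpretation} is a set of variable-free facts. It is
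\emph{limit-closed} if, together with a limit fact $B(\vec o,k)$, it contains
$B(\vec o,k')$ for all $k'\le k$ when $B$ is $\max$, and for all $k'\ge k$ when
$B$ is $\min$. A \emph{ground instance} of a rule results from substituting
constants for its variables and evaluating the arithmetic.

A stratified program determines interpretations
$\emptyset=I_0\subseteq I_1\subseteq\cdots$ in the usual way. A ground instance
of a rule of stratum $j$ \emph{fires} in an interpretation $I$ if its
comparisons are true, its non-negated body atoms are in $I$, and its negated
atoms are not in $I_{j-1}$. Then $I_j$ is the least limit-closed
$I\supseteq I_{j-1}$ that contains the head of every such instance firing in
$I$. Note that $I_j$ and $I_{j-1}$ differ only on predicates of level $j$. The
program \emph{entails} a fact $\alpha$ if the interpretation obtained for its
last stratum contains all ground instances of $\alpha$.

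\paragraph{Reasoning.}
For a fixed program $\Prog$, \emph{fact entailment} asks whether
$\Prog\cup\Dat$ entails $\alpha$, written $\Prog\cup\Dat\models\alpha$, given a
dataset $\Dat$ and a fact $\alpha$. Numbers are coded in binary. For a class of
programs, the problem is \emph{$\dtp$-complete in data complexity} if it is in
$\dtp=\mathrm{P}^{\np}$ for each program in the class and is $\dtp$-hard for
some. By $\fpnp$ we denote the functions computable in polynomial time with an
$\np$ oracle. We use the following two theorems.

\begin{theorem}[\citealp{Len83}]\label{thm:lenstra}
For each fixed $d$, one can decide in polynomial time whether a system of
linear inequalities with integer coefficients and at most $d$ variables has an
integer solution.
\end{theorem}

\begin{theorem}[\citealp{Kre88}, Theorem~3.4]\label{thm:krentel}
The following problem is $\dtp$-hard under polynomial-time many-one reductions.
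Given a propositional formula over an ordered list of variables, decide whether
it is satisfiable and its lexicographically greatest satisfying assignment
(with false below true) makes the last variable true.
\end{theorem}

\section{Systems of Limit Constraints}\label{sec:systems}

We first study the numerical problem to which each stratum will be reduced.
Let $\Zbar=\mathbb Z\cup\{-\infty,+\infty\}$. Vectors are ordered
componentwise, and $\norm{\cdot}$ is the maximum norm.

\begin{definition}\label{def:system}
A \emph{limit constraint} over \emph{unknowns} $\vec x=(x_1,\dots,x_N)$ is an
implication
\[
  \varphi(\vec y,\vec x)\;\to\; t(\vec y)\le x_h .
\]
Here $\vec y$ is a tuple of \emph{variables}, $\varphi$ is a conjunction of
inequalities of the forms $s(\vec y)\le 0$ and $s(\vec y)\le x_i$, and $t$ and
all $s$ are affine functions with integer coefficients. A \emph{system} is a
finite set of limit constraints, no two of which share a variable. A vector in
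$\Zbar^N$ is a \emph{model} of the system if it makes each constraint true for
all integer values of $\vec y$.
\end{definition}

A true premise remains true when $\vec x$ increases. Consequently, every
system has a \emph{least model} $\vec u$, namely the componentwise infimum of
all its models. Indeed, $(+\infty,\dots,+\infty)$ is a model; and if
$\varphi(\vec y,\vec u)$ holds, then $t(\vec y)\le x_h$ for every model
$\vec x$, so $t(\vec y)\le u_h$.

For the rest of this section, fix a system with $N$ unknowns and least model
$\vec u$. Let $n$ and $a$ be the least positive integers such that the system
has at most $n$ unknowns and variables in total, and all its coefficients and
constant terms have magnitude at most $a$. Put
\[
  \Delta=(n+1)!\,a^n \qquad\text{and}\qquad R=2\Delta^2 .
\]
Our tool is a classical decomposition of integer solutions; see \citet{GS78}
and \citet[Chapter~17]{Sch86}. The appendix repeats its short proof. As in the
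proximity theorems of \citet{CGST86}, what matters is that the bound on the
directions does not depend on the right-hand side.

\begin{lemma}\label{lem:decomp}
Let $A$ be an integer matrix with at most $n$ columns and entries of magnitude
at most $a$, and let $\vec b$ be an integer vector with $\norm{\vec b}\le H$,
where $H\ge1$. Every integer solution of $A\vec z\le\vec b$ is the sum of an
integer solution of norm at most $\Delta H$ and finitely many integer vectors
$\vec r$ with $A\vec r\le\vec 0$ and $\norm{\vec r}\le\Delta$.
\end{lemma}

We would like to lower a large value of $\vec u$ along such a direction
$\vec r$. The next example shows which constraints the direction has to
respect.

\begin{example}
The constraints ${}\to 0\le x$ and $2y\le x\to 2y+1\le x$ have least model
$x=1$. Only the second constraint attains this value, and it is invariant under
shifting $(x,y)$ by $(2,1)$. Lowering $x$ by $2$ therefore preserves it, but
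breaks the first constraint, whose slack was only $1$.
\end{example}

We thus choose a direction that respects all constraints with slack at most
$\Delta$. By Lemma~\ref{lem:decomp}, it can be taken of norm at most $\Delta$,
so the other constraints have room for the step. This gives our main lemma.

\begin{lemma}\label{lem:above}
Every finite entry of $\vec u$ is at most $R$.
\end{lemma}

To bound the entries from below, we replace all very negative ones by
$-\infty$. Some constraint must then fail, and this constraint bounds one of
the replaced entries in terms of those that were kept. At most $N$ repetitions
account for all entries. This count corresponds to the count of newly derived
facts in \citep{K18}.

\begin{lemma}\label{lem:below}
Every finite entry of $\vec u$ is at least $-R^{N+1}$.
\end{lemma}

Hence $\vec u$ has polynomial size. If each constraint has boundedly many
variables, then a guessed model can be verified by Theorem~\ref{thm:lenstra},
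and binary search finds the least one.

\begin{lemma}\label{lem:compute}
For each fixed $d$, the least model of a system with at most $d$ variables per
constraint is computable in $\fpnp$.
\end{lemma}

\section{Stratified Limit-Linear Programs}\label{sec:programs}

We now return to programs. The following definition is that of \citet{K18}.

\begin{definition}\label{def:linear}
A numeric variable is \emph{guarded} in a rule if it appears in a non-negated
ordinary body atom, or if it is one of $m,m'$ in body conjuncts
\[
  B(\vec o,m),\qquad \naf B(\vec o,m'),\qquad (m'\doteq m+\varepsilon),
\]
where $\vec o$ is a tuple of objects and object variables, and either $B$ is
$\max$ and $\varepsilon=1$, or $B$ is $\min$ and $\varepsilon=-1$.

A program is \emph{limit-linear} if each numeric term of each rule has the form
$s_0+\sum_i s_i\times m_i$, where the $m_i$ are distinct variables appearing in
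no ordinary atom of the rule, negated or not; all variables of $s_0$ appear in
non-negated ordinary body atoms; and the $s_i$ with $i\ge1$ contain neither $+$
nor unguarded variables.
\end{definition}

We need only one consequence of this definition:
\begin{equation}\tag{L}\label{eq:L}
\parbox{0.84\textwidth}{once integers are substituted for the guarded variables
of a rule, all its numeric terms are affine, and its ordinary atoms contain no
numeric variables.}
\end{equation}
Indeed, $s_0$ and all $s_i$ become integers, and no $m_i$ appears in an
ordinary atom. The upper bound now takes three steps.

\emph{Step 1.} We describe interpretations by vectors. Let $\beta$ be an atom
that has no object variables, and no variables at all if it is ordinary. Its
\emph{cell} and its \emph{height} are
\[
  \bigl(\cell(\beta),\hgt(\beta)\bigr)=
  \begin{cases}
    \bigl((B,\vec o),\,s\bigr) & \text{if $\beta=B(\vec o,s)$ and $B$ is $\max$,}\\
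    \bigl((B,\vec o),\,-s\bigr) & \text{if $\beta=B(\vec o,s)$ and $B$ is $\min$,}\\
    (\beta,\,0) & \text{if $\beta$ is an object or ordinary atom,}
  \end{cases}
\]
where variable-free terms are identified with their values. For a limit-closed
interpretation $I$ and a cell $c$, let $I(c)\in\Zbar$ be the supremum of the
heights of the facts in $I$ with cell $c$, where $\sup\emptyset=-\infty$. For
every variable-free fact $\beta$, we then have
\begin{equation}\label{eq:height}
  \beta\in I\quad\Longleftrightarrow\quad \hgt(\beta)\le I(\cell(\beta)).
\end{equation}
The \emph{table} of $I$ lists the pairs $(c,I(c))$ with $I(c)\ne-\infty$.
Up to signs, this is a pseudo-interpretation in the sense of \citet{K17}.

\emph{Step 2.} We use \eqref{eq:height} to read a stratum as a system of limit
constraints. Let $\Prog$ be a stratified limit-linear program, let $\Dat$ be a
dataset, and let $I_0,I_1,\dots$ be the interpretations determined by
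$\Prog\cup\Dat$. Predicates that do not appear in $\Prog$ are given level $1$.

\begin{definition}\label{def:translation}
Suppose that $I_{j-1}$ has a finite table. Let $C$ consist of the integers in
the ordinary facts of $\Prog\cup\Dat$, together with $\pm k$ and $\pm(k+1)$ for
each finite value $k$ in the table. The system $\Sys_j$ has an unknown $x_c$
for each cell $c$ that it mentions, and it contains the following constraints.
\begin{enumerate}
\item[(i)] For each pair $(c,k)$ in the table, it contains ${}\to k\le x_c$ if
  $k$ is finite, and ${}\to y\le x_c$ if $k=+\infty$.
\item[(ii)] For each rule in stratum $j$ of $\Prog\cup\Dat$, substitute objects
  of $\Prog\cup\Dat$ for the object variables and elements of $C$ for the
  guarded variables, in all possible ways. In each resulting rule, rewrite the
  head and every non-negated body atom $\beta$ as
  $\hgt(\beta)\le x_{\cell(\beta)}$, and rewrite every $\naf\beta$ as
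  $I_{j-1}(\cell(\beta))<\hgt(\beta)$.
\end{enumerate}
\end{definition}

By \eqref{eq:L}, these constraints have the form required by
Definition~\ref{def:system} once we rename variables apart, write $s\le s'$ as
$s-s'\le0$ and $s<s'$ as $s-s'+1\le0$, and replace each comparison with an
infinite constant by $0\le0$ or $1\le0$ according to its truth value.

\begin{lemma}\label{lem:translation}
For fixed $\Prog$, the system $\Sys_j$ is computable in polynomial time from
$\Dat$ and the table of $I_{j-1}$, and it has boundedly many variables per
constraint. Its least model, with the entries $-\infty$ omitted, is the table
of $I_j$.
\end{lemma}

\emph{Step 3.} We apply Lemmas~\ref{lem:translation} and~\ref{lem:compute} once
per stratum, and read the answer off the last table. The number of strata is
fixed, so this is a $\dtp$ algorithm.

\medskip
For the lower bound, we follow \citet{K18} in running a counter through the
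truth assignments and extracting its bits by division with remainder. We put
the formula in 3-CNF, so that one rule can detect that an assignment fails and
no recursive evaluation of the formula is needed. Let $\False(z,m)$ abbreviate
\[
  \mathit{width}(z,e)\land\mathit{offset}(z,b)\land
  \bigl(b+(2\times e)\times q\le m\bigr)\land
  \bigl(m<(b+e)+(2\times e)\times q\bigr),
\]
where $\mathit{width}$ and $\mathit{offset}$ are ordinary predicates and
$e,b,q$ are fresh variables in each occurrence. On the datasets that we
construct, it says that literal $z$ is false in the assignment coded by $m$.
The program $\Prog_{\mathit{lex}}$ has one limit predicate, the $\max$
predicate $\mathit{cnt}$, and three rules.
\begin{align}
  &\to\mathit{cnt}(0)\label{eq:start}\\
  \mathit{cnt}(m)\land\mathit{clause}(z_1,z_2,z_3)\land
  \textstyle\bigwedge_{i=1}^3\False(z_i,m)&\to\mathit{cnt}(m+1)\label{eq:step}\\
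  \mathit{cnt}(m)\land\naf\mathit{cnt}(m')\land(m'\doteq m+1)\land
  \mathit{query}(z)\land\False(z,m)&\to\mathit{yes}\label{eq:answer}
\end{align}
The counter stops at the first satisfying assignment, and
rule~\eqref{eq:answer} inspects one bit of it. Together with the upper bound,
this yields the theorem of \citet{K18}.

\begin{theorem}\label{thm:main}
Fact entailment for stratified limit-linear programs is $\dtp$-complete in data
complexity. Hardness holds for a fixed program with two strata.
\end{theorem}

\section{Conclusion and Future Work}

We have derived the data complexity of stratified limit-linear programs from
the minimality of least models and standard facts about integer programs. The
size bounds in Lemmas~\ref{lem:above} and~\ref{lem:below} hold however many
variables a constraint has. A fixed program is needed only to keep the
grounding small, to verify models, and to bound the number of strata. We have
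not treated the separate result of \citet{K18} that type-consistent programs
are tractable. It would be interesting to know whether a similar use of
minimality shortens its proof too.

\begin{thebibliography}{99}

\bibitem[Chistikov and Haase(2016)]{CH16}
D.~Chistikov and C.~Haase.
The taming of the semi-linear set. In \emph{ICALP}, 2016.

\bibitem[Cook et~al.(1986)]{CGST86}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Math. Program.}, 34:251--264, 1986.

\bibitem[Gawlitza and Monniaux(2012)]{GM12}
T.~M. Gawlitza and D.~Monniaux.
Invariant generation through strategy iteration in succinctly represented
control flow graphs. \emph{Log. Methods Comput. Sci.}, 8(3:29), 2012.

\bibitem[Gawlitza and Seidl(2007)]{GS07}
T.~Gawlitza and H.~Seidl.
Precise fixpoint computation through strategy iteration. In \emph{ESOP}, 2007.

\bibitem[Kaminski et~al.(2017)]{K17}
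M.~Kaminski, B.~Cuenca Grau, E.~V. Kostylev, B.~Motik, and I.~Horrocks.
Foundations of declarative data analysis using limit Datalog programs.
In \emph{IJCAI}, pages 1123--1130, 2017. arXiv:1705.06927.

\bibitem[Kaminski et~al.(2018)]{K18}
M.~Kaminski, B.~Cuenca Grau, E.~V. Kostylev, B.~Motik, and I.~Horrocks.
Stratified negation in limit Datalog programs.
In \emph{IJCAI}, 2018. arXiv:1804.09473.

\bibitem[Kaminski et~al.(2020)]{K20}
M.~Kaminski, B.~Cuenca Grau, E.~V. Kostylev, and I.~Horrocks.
Complexity and expressive power of disjunction and negation in limit Datalog.
In \emph{AAAI}, 2020.

\bibitem[Kaminski et~al.(2022)]{K22}
M.~Kaminski, E.~V. Kostylev, B.~Cuenca Grau, B.~Motik, and I.~Horrocks.
The complexity and expressive power of limit Datalog.
\emph{J. ACM}, 69(1), Article~6, 2022.

\bibitem[Krentel(1988)]{Kre88}
M.~W. Krentel.
The complexity of optimization problems.
\emph{J. Comput. Syst. Sci.}, 36(3):490--509, 1988.

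\bibitem[Lenstra(1983)]{Len83}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Math. Oper. Res.}, 8(4):538--548, 1983.

\bibitem[Reith and Vollmer(1998)]{RV98}
S.~Reith and H.~Vollmer.
The complexity of computing optimal assignments of generalized propositional
formulae. ECCC report TR98-022, 1998. arXiv:cs/9809116.

\bibitem[Schrijver(1986)]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Tseitin(1968)]{Tse68}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II},
1968.

\bibitem[von zur Gathen and Sieveking(1978)]{GS78}
J.~von zur Gathen and M.~Sieveking.
A bound on solutions of linear integer equalities and inequalities.
\emph{Proc. Amer. Math. Soc.}, 72:155--158, 1978.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:systems}}\label{app:systems}

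Throughout, $F$ is the set of indices $i$ for which $u_i$ is finite. Note that
$(n+1)a\le\Delta$.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\vec z$ be an integer solution. Intersect the set of real solutions with a
closed orthant containing $\vec z$. The resulting polyhedron $Q$ contains no
line. By the Minkowski--Weyl and Carath\'eodory theorems
\citep[Chapters~7 and~8]{Sch86}, we can therefore write
$\vec z=\vec p+\sum_l\lambda_l\vec r_l$, where $\vec p$ is a convex combination
of vertices of $Q$, the sum has at most $n$ terms, $\lambda_l\ge0$, and each
$\vec r_l$ spans an extreme ray of the recession cone of $Q$. In particular,
$A\vec r_l\le\vec 0$. By Cramer's rule, $\norm{\vec p}\le n!\,a^nH$, and each
$\vec r_l$ can be chosen integral with $\norm{\vec r_l}\le n!\,a^n$. The vector
\[
  \vec z-\sum_l\lfloor\lambda_l\rfloor\vec r_l
  =\vec p+\sum_l(\lambda_l-\lfloor\lambda_l\rfloor)\vec r_l
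\]
is integral, lies in $Q$, and has norm at most $(n+1)\,n!\,a^nH=\Delta H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:above}]
Call a constraint $\varphi(\vec y,\vec x)\to t(\vec y)\le x_h$ \emph{tight} if
$h\in F$ and
\begin{equation}\label{eq:tight}
  \varphi(\vec y,\vec x)\;\land\; x_h\le t(\vec y)+\Delta
\end{equation}
holds for $\vec x=\vec u$ and some integer $\vec y$. The premise of a tight
constraint mentions no $x_i$ with $u_i=-\infty$. Let $L$ be the conjunction of
\eqref{eq:tight} over all tight constraints, omitting the inequalities
$s(\vec y)\le x_i$ with $u_i=+\infty$. We regard $L$ as a set of linear
inequalities in all $x_i$ with $i\in F$ and the variables of the tight
constraints. Its coefficients have magnitude at most $a$, and its right-hand
sides have magnitude at most $a+\Delta\le2\Delta$. Since constraints share no
variables, $L$ has an integer solution in which $x_i=u_i$ for all $i\in F$.

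Suppose that $u_k>R=2\Delta^2$ for some $k\in F$. Decompose this solution by
Lemma~\ref{lem:decomp} with $H=2\Delta$. The first summand has norm at most
$R$, so one of the vectors $\vec r$ has a positive $x_k$-entry. Let $v_i$ be
the $x_i$-entry of this $\vec r$ for $i\in F$, and let $v_i=0$ for $i\notin F$.
Thus $v_k>0$ and $\norm{\vec v}\le\Delta$. For a tight constraint, let $\vec w$
be the part of $\vec r$ on the variables of that constraint. Since $\vec r$
solves the homogeneous version of $L$, we have, for all $\vec y$,
\begin{equation}\label{eq:shift}
\begin{aligned}
  s(\vec y+\vec w)&\le s(\vec y)
    &&\text{for each conjunct $s(\vec y)\le0$ of $\varphi$,}\\
  s(\vec y+\vec w)&\le s(\vec y)+v_i
    &&\text{for each conjunct $s(\vec y)\le x_i$ of $\varphi$ with $i\in F$,}\\
  t(\vec y+\vec w)&\ge t(\vec y)+v_h.
\end{aligned}
\end{equation}

We claim that the componentwise minimum $\vec u'=\min(\vec u,\vec u-\vec v)$ is
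a model. As $u'_k<u_k$, this contradicts the minimality of $\vec u$. Take any
constraint and any integer $\vec y$ with $\varphi(\vec y,\vec u')$. Then
$\varphi(\vec y,\vec u)$ holds too, so $t(\vec y)\le u_h$. It remains to show
that $t(\vec y)\le u_h-v_h$.
\begin{itemize}
\item If $h\notin F$, then $v_h=0$ and we are done.
\item If $h\in F$ and the constraint is not tight, then
  $t(\vec y)<u_h-\Delta\le u_h-v_h$.
\item If the constraint is tight, then $\varphi(\vec y+\vec w,\vec u)$ holds.
  This is trivial for conjuncts with $u_i=+\infty$, and for the others it
  follows from \eqref{eq:shift} and $u'_i+v_i\le u_i$. Since $\vec u$ is a
  model, we obtain $t(\vec y)+v_h\le t(\vec y+\vec w)\le u_h$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:below}]
For $j\ge1$, let $K_j=\{i\in F\mid u_i<-R^j\}$. These sets decrease with $j$,
and $|K_1|\le N$. To obtain $K_{N+1}=\emptyset$, it thus suffices to show that
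$K_{j+1}\ne K_j$ whenever $K_j\ne\emptyset$.

Let $\vec u'$ be $\vec u$ with the entries in $K_j$ replaced by $-\infty$. By
minimality, $\vec u'$ is not a model. So for some constraint and some integer
$\vec y$, we have $\varphi(\vec y,\vec u')$ and $t(\vec y)>u'_h$. As
$\vec u'\le\vec u$, we also have $t(\vec y)\le u_h$, and hence $h\in K_j$.

By Lemma~\ref{lem:above} and the definition of $K_j$, the finite entries of
$\vec u'$ have magnitude at most $R^j$. The condition $\varphi(\vec y,\vec u')$
is satisfiable, so it involves no entry $-\infty$. After dropping its conjuncts
that involve $+\infty$, we are left with linear inequalities in $\vec y$ whose
right-hand sides have magnitude at most $a+R^j\le2R^j$. By
Lemma~\ref{lem:decomp}, they have an integer solution $\vec y_0$ with
$\norm{\vec y_0}\le2\Delta R^j$. Then $\varphi(\vec y_0,\vec u)$ holds, and so
\[
  u_h\ge t(\vec y_0)\ge-(n+1)a\cdot2\Delta R^j\ge-R^{j+1}.
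\]
Thus $h\notin K_{j+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Let $V$ consist of $-\infty$, $+\infty$ and the integers from $-R^{N+1}$ to
$R$. These bounds are computable in polynomial time, and $\vec u\in V^N$ by
Lemmas~\ref{lem:above} and~\ref{lem:below}.

A given $\vec x\in V^N$ violates a constraint exactly when
$\varphi(\vec y,\vec x)\land x_h+1\le t(\vec y)$ has an integer solution
$\vec y$. Inequalities with an infinite side are true or false regardless of
$\vec y$, so Theorem~\ref{thm:lenstra} decides this in polynomial time. The
following question is therefore in $\np$: given the system, an index $i$ and
$k\in V$, is there a model $\vec x\in V^N$ with $x_i\le k$? Since $\vec u$ is
in $V^N$ and is the least model, the answer is yes exactly when $u_i\le k$.
Binary search over $V$ finds each $u_i$ with polynomially many such questions.
\end{proof}

\section{Proofs for Section~\ref{sec:programs}}\label{app:programs}

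\begin{proof}[Proof of Lemma~\ref{lem:translation}]
Each table entry and each fact of $\Dat$ yields one constraint with at most one
variable. Each rule of the fixed program $\Prog$ yields polynomially many
constraints. Each of these has no more variables than the rule, and is computed
with a bounded number of table look-ups and arithmetic operations. This proves
the first claim.

We next show that the substitutions in Definition~\ref{def:translation}(ii)
cover every ground instance of a rule of stratum $j$ that fires in $I_j$. By
safety, $I_j$ mentions only objects of $\Prog\cup\Dat$. Moreover, all its
ordinary facts belong to $\Prog\cup\Dat$. This accounts for the object
variables and for the variables in non-negated ordinary atoms. Now let $m$ and
$m'$ be guarded by $B(\vec o,m)$, $\naf B(\vec o,m')$ and
$(m'\doteq m+\varepsilon)$. In the instance, the two atoms have the same cell
$c$, and they have heights $k$ and $k+1$ for some integer $k$. As $B$ is
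negated, its level is below $j$, so $I_j$ and $I_{j-1}$ agree on $B$. By
\eqref{eq:height}, $k\le I_{j-1}(c)<k+1$. Hence $k$ is a finite value in the
table, and the values $\pm k$ of $m$ and $\pm(k+1)$ of $m'$ are in $C$.

Let $\vec u$ be the least model of $\Sys_j$, and put $u_c=-\infty$ for the
cells that $\Sys_j$ does not mention. The values $I_j(c)$ satisfy the
constraints in (i) because $I_{j-1}\subseteq I_j$. They satisfy those in (ii)
because, by \eqref{eq:height}, an integer tuple satisfying the premise gives a
ground instance that fires in $I_j$, and the head of that instance is in $I_j$.
Thus $u_c\le I_j(c)$ for all $c$.

Conversely, let $I$ be the set of variable-free facts $\beta$ with
$\hgt(\beta)\le u_{\cell(\beta)}$. This interpretation is limit-closed. It
contains $I_{j-1}$ by (i), and it is contained in $I_j$ by the previous
paragraph. A ground instance of a rule of stratum $j$ that fires in $I$
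therefore fires in $I_j$, and so is covered by (ii). Since $\vec u$ satisfies
the corresponding constraint, the head of the instance is in $I$. By
minimality of $I_j$, we get $I_j\subseteq I$, and so $I_j(c)\le u_c$ for all
$c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Membership.} Fix $\Prog$. The table of $I_0$ is empty. By
Lemmas~\ref{lem:translation} and~\ref{lem:compute}, the table of $I_j$ is
finite and is computable in $\fpnp$ from $\Dat$ and the table of $I_{j-1}$. The
number of strata does not depend on $\Dat$, and $\fpnp$ is closed under
composition. Hence the table of the last interpretation $I$ is computable in
$\fpnp$ from $\Dat$. By \eqref{eq:height}, a variable-free fact $\alpha$ is
entailed exactly when $\hgt(\alpha)\le I(\cell(\alpha))$, and a fact $\alpha$
containing $\ast$ is entailed exactly when $I(\cell(\alpha))=+\infty$.

\emph{Hardness.} The program $\Prog_{\mathit{lex}}$ is limit-linear, since $e$
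and $b$ appear in non-negated ordinary atoms while $m$, $m'$ and $q$ appear in
no ordinary atom. It has two strata: give $\mathit{yes}$ level $2$ and all
other predicates level $1$.

Let $\psi$ be an instance of the problem in Theorem~\ref{thm:krentel}. The
transformation of \citet{Tse68} introduces a variable for each compound
subformula, adds clauses forcing it to equal the value of that subformula, and
asserts the variable for $\psi$. Repeating literals where necessary, we obtain
a conjunction $\chi$ of three-literal clauses whose satisfying assignments
restrict bijectively to those of $\psi$. As in \citep{RV98}, we order the new
variables after the old ones. The greatest satisfying assignment of $\chi$, if
there is one, then extends that of $\psi$. Let $p_{r-1},\dots,p_0$ be the
variables of $\chi$ in this order, and let $p_g$ be the last variable of
$\psi$.

For an integer $m$, let $\sigma_m$ be the assignment that makes $p_i$ true
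exactly when $\lfloor m/2^i\rfloor$ is even. Then
$\sigma_0,\dots,\sigma_{2^r-1}$ lists all assignments in decreasing
lexicographic order. The dataset $\Dat_\psi$ uses the literals as objects. It
contains $\mathit{query}(\neg p_g)$, a fact
$\mathit{clause}(\ell_1,\ell_2,\ell_3)$ for each clause
$\ell_1\lor\ell_2\lor\ell_3$ of $\chi$, and, for $0\le i<r$, the facts
\[
  \mathit{width}(p_i,2^i),\quad \mathit{width}(\neg p_i,2^i),\quad
  \mathit{offset}(p_i,2^i),\quad \mathit{offset}(\neg p_i,0).
\]
It is computable in polynomial time. The comparisons in $\False(p_i,m)$ say
that $\lfloor m/2^i\rfloor=2q+1$, and those in $\False(\neg p_i,m)$ say that
$\lfloor m/2^i\rfloor=2q$. So $\False(\ell,m)$ can be satisfied exactly when
$\ell$ is false in $\sigma_m$. Consequently, rule~\eqref{eq:step} derives
$\mathit{cnt}(m+1)$ from $\mathit{cnt}(m)$ exactly when $\sigma_m$ falsifies
$\chi$.

If $\psi$ is unsatisfiable, then $\mathit{cnt}$ holds for all integers, and
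rule~\eqref{eq:answer} never fires. Otherwise, let $k\ge0$ be least such that
$\sigma_k$ satisfies $\chi$; this $\sigma_k$ is the greatest satisfying
assignment. Rules \eqref{eq:start} and~\eqref{eq:step} derive
$\mathit{cnt}(k)$. The set $\{\mathit{cnt}(m)\mid m\le k\}$ is limit-closed and
closed under both rules, so it is the extension of $\mathit{cnt}$.
Rule~\eqref{eq:answer} can then fire only with $m=k$, and it does so exactly
when $\sigma_k$ makes $p_g$ true. Thus
$\Prog_{\mathit{lex}}\cup\Dat_\psi\models\mathit{yes}$ if and only if $\psi$ is
a positive instance.
\end{proof}

\end{document}
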